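\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calS}{\mathcal{S}}

\title{Feedback Optimization with Linearized Output Constraints:
A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the convergence theorem of H\"aberle et al.\ for a
controller that projects gradient steps onto linearized output constraints.
The theorem is false as stated. We give a scalar plant that meets all of its
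hypotheses and on which, from an interval of initial inputs, the controller
never approaches feasibility, whatever the cost, the metric, and the
step-size. We then give a short proof of a corrected theorem. It assumes a
compact input polyhedron, Lipschitz gradients, strictly feasible
linearizations, and a small step-size. A trajectory then converges to the set
of first-order optimal points if and only if its constraint violation is at
some time no larger than a fixed positive threshold, and asymptotically stable
equilibria are strict local minimizers. For a given plant, constraints, and
metric, the original global statement holds for every cost precisely when it
holds for the zero cost. The proof compares each step with one explicit point.
It needs no multiplier bounds, sensitivity theory, or invariance principle.
\end{abstract}

\section{Introduction}

Feedback optimization drives a plant to an optimal steady state by running an
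optimization algorithm on measurements instead of a model~\cite{survey}.
Constraints on the outputs are a central difficulty, because the effect of an
input is observed only after it has been applied. H\"aberle, Hauswirth,
Ortmann, Bolognani, and D\"orfler~\cite{haberle} proposed to linearize these
constraints at the current measurement and to project a gradient step onto the
resulting polyhedron. Their main theorem asserts that, for a small fixed
step-size, (i) every trajectory converges to the set of first-order optimal
points, and (ii) asymptotically stable equilibria are strict local minimizers.
The global guarantee is repeated in~\cite{survey}, and the controller remains
in active use~\cite{zagorowska}.

The proof in~\cite{haberle} uses a perturbation theorem to bound the
multipliers of the projection, builds a penalty function from this bound,
chooses the step-size, and applies LaSalle's principle. However, the
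multiplier bound itself depends on the step-size, so this choice is circular.
As the step-size tends to zero, the update does not slow down at infeasible
points. It becomes a full Newton step for the constraints~\cite{robinson72},
and Newton's method can cycle.

Related methods of sequential quadratic programming (SQP) avoid this problem
by a line search~\cite{han,torrisi}, by damping the whole
step~\cite{facchinei}, or by relaxing the linearized
constraints~\cite{muehlebach}. The closest analysis of the undamped iteration
is that of Bai and Mei~\cite{baimei}, for equality constraints. They show that
a neighborhood of the feasible set is invariant and, for a fixed step-size,
obtain approximate stationarity from initial points in it. A penalty Lyapunov
function on such a neighborhood appears in~\cite{schechtman}, again for
equality constraints.

In this paper, we show by a counterexample that statement~(i) is false, so we
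do not prove the theorem at its stated strength. Under hypotheses weaker than
those of~\cite{haberle}, we prove~(ii) in full, and we prove~(i) for feasible
and nearly feasible initial points. We obtain~(i) for all initial points under
one more condition, which is necessary if~(i) is to hold for every cost. We
know of no earlier correction and of no other proof of the theorem.

The simplification comes from fixing the penalty weight in advance, in inverse
proportion to the step-size. A comparison with a single point then gives one
inequality, from which both invariance and convergence follow. The ingredients
are not new. Exact penalties are classical in SQP~\cite{han}, the comparison
point is the one in Robinson's error bound~\cite{robinson75}, and our
continuity argument is standard~\cite{hogan}. The bound on the violation after
a step and the idea for~(ii) are taken from~\cite{haberle}, which credits the
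latter to~\cite{pds}.

Section~\ref{sec:prelim} recalls two textbook facts.
Section~\ref{sec:main} states the original claim and the corrected theorem,
which we prove in Section~\ref{sec:proof}. Section~\ref{sec:examples} contains
the counterexample and treats the example of~\cite{haberle}, and
Section~\ref{sec:conclusion} concludes. The appendix gives two other settings
in which convergence is global. Numbered items of~\cite{haberle} refer to its
arXiv version.

\section{Preliminaries}\label{sec:prelim}

We write $\|x\|$ for the Euclidean norm and $\|x\|_G:=\sqrt{x^TGx}$ for a
symmetric positive definite $G$. A \emph{metric} assigns such a matrix to each
point of a set. Gradients are row vectors, and inequalities between vectors
hold componentwise. A system of inequalities satisfies the \emph{linear
independence constraint qualification} (LICQ) at a point if the gradients of
its active constraints are linearly independent there. A sequence converges to
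a set if its distance to that set tends to zero.

The proof of our main theorem relies on two outside results, the Descent Lemma
and the KKT conditions for linear constraints~\cite{bertsekas}.

\begin{lemma}\label{lem:descent}
If $\nabla\Psi$ is $\ell$-Lipschitz on a convex set containing $x$ and $z$,
then $\Psi(z)\le\Psi(x)+\nabla\Psi(x)(z-x)+\frac{\ell}{2}\|z-x\|^2$.
\end{lemma}

\begin{lemma}\label{lem:kkt}
If $x$ minimizes a continuously differentiable function $\Psi$ subject to
$Mx\le c$, then there is $\eta\ge0$ with $\nabla\Psi(x)+\eta^TM=0$ and
$\eta^T(Mx-c)=0$.
\end{lemma}

\section{Problem Formulation \& Main Result}\label{sec:main}

Let the steady-state map $h:\bbR^p\to\bbR^n$ and the cost
$\Phi:\bbR^p\times\bbR^n\to\bbR$ be continuously differentiable. Inputs are
restricted to $\calU:=\{u\mid Au\le b\}$ and outputs to
$\calY:=\{y\mid Cy\le d\}$, where $C$ has $l$ rows. With
\[
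 f(u):=\Phi(u,h(u)),\qquad g(u):=Ch(u)-d,
\]
the problem to be solved is
\begin{equation}\label{eq:problem}
 \text{minimize } f(u)\quad\text{subject to } u\in\calU,\ g(u)\le0 .
\end{equation}
Let $\tilde\calU$ be its feasible set. The set $\calK$ of \emph{first-order
optimal points} consists of those $u\in\tilde\calU$ for which some
$\nu,\mu\ge0$ satisfy
\begin{equation}\label{eq:kkt}
\begin{gathered}
 \nabla f(u)+\nu^TA+\mu^T\nabla g(u)=0,\\
 \nu^T(Au-b)=0,\qquad \mu^Tg(u)=0 .
\end{gathered}
\end{equation}
These are the KKT conditions of the problem in $(u,y)$ after eliminating
$y=h(u)$ and its multiplier. We measure the constraint violation by
\[
 r(u):=\max\{0,g_1(u),\dots,g_l(u)\}.
\]

For $u\in\calU$, define the linearized constraints and their feasible set by
\begin{align*}
 g_u(v)&:=g(u)+\nabla g(u)(v-u),\\
 \calP(u)&:=\{v\in\calU\mid g_u(v)\le0\}.
\end{align*}
Given a metric $G$ on $\calU$ and a step-size $\alpha>0$, the controller
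of~\cite{haberle} applies $u^+=u+\alpha w$, where $w$ minimizes
$\|w+G(u)^{-1}\nabla f(u)^T\|_{G(u)}^2$ subject to $u+\alpha w\in\calP(u)$.
Write $\|\cdot\|_u:=\|\cdot\|_{G(u)}$. Substituting $v=u+\alpha w$,
multiplying the objective by $\alpha^2/2$, and dropping a constant, we obtain
\begin{equation}\label{eq:loop}
 u^+=T_\alpha(u):=\arg\min_{v\in\calP(u)}Q_{\alpha,u}(v),
\end{equation}
where
\[
 Q_{\alpha,u}(v):=\alpha\nabla f(u)(v-u)+\tfrac12\|v-u\|_u^2 .
\]
This form also makes sense for $\alpha=0$. The map $T_0$ projects $u$ onto
$\calP(u)$ and does not involve the cost. It is Newton's method for
inequalities~\cite{robinson72} in the metric $G$.

\begin{assumption}\label{ass:basic}
The set $\calU$ is compact, $\tilde\calU\ne\emptyset$, $G$ is continuous, and
$\nabla f$ and $\nabla h$ are Lipschitz on $\calU$.
\end{assumption}

In~\cite{haberle}, the Lipschitz property is imposed on $\nabla\Phi$ and
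$\nabla h$. This implies ours, because $\nabla f$ is then a product of bounded
Lipschitz maps. The main theorem of that paper reads as follows.

\begin{claim}[{\cite[Thm.~3]{haberle}}]\label{claim}
Let Assumption~\ref{ass:basic} hold. Suppose that, for every $u\in\calU$, the
set $\calP(u)$ is non-empty and satisfies LICQ at all of its points. Then
there is $\alpha^\star>0$ such that, for all $\alpha\in(0,\alpha^\star)$,
\begin{enumerate}
\item[(i)] every trajectory of~\eqref{eq:loop} in $\calU$ converges to
$\calK$;
\item[(ii)] every asymptotically stable equilibrium of~\eqref{eq:loop} is a
strict local minimizer of $f$ on $\tilde\calU$.
\end{enumerate}
\end{claim}

Proposition~\ref{prop:counter} in Section~\ref{sec:examples} refutes
part~(i). For the corrected statement, we replace LICQ by a Slater condition.

\begin{assumption}\label{ass:slater}
For every $u\in\calU$, there is $v\in\calU$ with $g_u(v)<0$.
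\end{assumption}

The hypothesis of Claim~\ref{claim} implies Assumption~\ref{ass:slater}.
Indeed, at any $v\in\calP(u)$, LICQ provides a direction $e$ whose product
with each active constraint gradient is $-1$. Then $v+\varepsilon e$ satisfies
all constraints strictly for small $\varepsilon>0$. Under
Assumption~\ref{ass:slater}, $T_\alpha$ is a well-defined map from $\calU$ to
$\calU$, since $Q_{\alpha,u}$ is strongly convex.

The hypothesis missing from Claim~\ref{claim} is the following. We use it only
in part~(iii) of the theorem.

\begin{assumption}\label{ass:newton}
Every trajectory of $u^+=T_0(u)$ in $\calU$ satisfies $r(u^k)\to0$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:basic} and~\ref{ass:slater}, there are $\delta>0$
and $\alpha^\star>0$ such that, for all $\alpha\in(0,\alpha^\star)$,
\begin{enumerate}
\item[(i)] a trajectory of~\eqref{eq:loop} in $\calU$ converges to $\calK$ if
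and only if $r(u^k)\le\delta$ for some $k\ge0$; in particular, it does so if
$u^0\in\tilde\calU$;
\item[(ii)] every asymptotically stable equilibrium of~\eqref{eq:loop} is a
strict local minimizer of $f$ on $\tilde\calU$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[(iii)] if Assumption~\ref{ass:newton} also holds, then $\alpha^\star$
can be chosen so that every trajectory of~\eqref{eq:loop} in $\calU$ converges
to $\calK$ for all $\alpha\in(0,\alpha^\star)$.
\end{enumerate}
\end{theorem}

For $\Phi\equiv0$ we have $T_\alpha=T_0$ and $\calK=\tilde\calU$, so
Assumption~\ref{ass:newton} is exactly conclusion~(i) of Claim~\ref{claim} for
the zero cost. Hence, for a fixed plant, constraints, and metric, that
conclusion holds for every admissible cost \emph{if and only if}
Assumption~\ref{ass:newton} holds. In this sense, part~(iii) is the best
possible repair.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

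Adding a constant to $f$, we may assume $\min_\calU f=0$. We fix one constant
$L\ge1$ such that, for all $u,v\in\calU$ and all $i$,
\begin{gather}
 f(v)\le f(u)+\nabla f(u)(v-u)+L\|v-u\|_u^2,\label{eq:f}\\
 g_i(v)\le g_{u,i}(v)+L\|v-u\|_u^2,\label{eq:g}\\
 \max\{f(u),\,|\nabla f(u)(v-u)|,\,\|v-u\|_u^2\}\le L,\label{eq:bounds}\\
 \min_{z\in\calU}\max_j g_{u,j}(z)\le-1/L.\label{eq:margin}
\end{gather}
Every sufficiently large $L$ will do. The norms $\|\cdot\|_u$ are uniformly
equivalent to $\|\cdot\|$ on the compact set $\calU$, so
Lemma~\ref{lem:descent} gives~\eqref{eq:f} and~\eqref{eq:g}. Compactness
gives~\eqref{eq:bounds}. It also gives~\eqref{eq:margin}, whose left-hand side
is continuous in $u$ and negative by Assumption~\ref{ass:slater}.

\begin{lemma}\label{lem:T}
The map $(\alpha,u)\mapsto T_\alpha(u)$ is continuous on
$[0,\infty)\times\calU$. For $\alpha>0$, every fixed point of $T_\alpha$ lies
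in $\calK$.
\end{lemma}

\begin{proof}
Let $(\alpha_k,u_k)\to(\alpha,u)$, and let $v$ be any cluster point of
$v_k:=T_{\alpha_k}(u_k)\in\calU$. Then $v\in\calP(u)$. If $z\in\calU$ and
$g_u(z)<0$, then $z\in\calP(u_k)$ for large $k$, so
$Q_{\alpha_k,u_k}(v_k)\le Q_{\alpha_k,u_k}(z)$. In the limit,
$Q_{\alpha,u}(v)\le Q_{\alpha,u}(z)$. By Assumption~\ref{ass:slater} and
convexity, such points $z$ are dense in $\calP(u)$. Hence $v=T_\alpha(u)$,
which proves continuity.

If $T_\alpha(u)=u$, then $u\in\calP(u)$, so $u$ is feasible.
Lemma~\ref{lem:kkt} applied to~\eqref{eq:loop} gives~\eqref{eq:kkt} after
division by $\alpha$.
\end{proof}

\subsubsection*{Lyapunov Function}
We set
\begin{gather*}
 \delta:=\frac{1}{16L^4},\qquad \alpha^\star:=\frac{\delta}{4L^2},\\
 V:=r+4L\alpha f,\qquad \calS:=\{u\in\calU\mid V(u)\le2\delta\}.
\end{gather*}
For $0<\alpha<\alpha^\star$, \eqref{eq:bounds} gives $r\le V\le r+\delta$ on
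$\calU$. Thus $\calS$ contains every $u\in\calU$ with $r(u)\le\delta$, and
$r\le2\delta$ on $\calS$.

\begin{lemma}\label{lem:V}
For $0<\alpha<\alpha^\star$ and $u\in\calS$,
\begin{equation}\label{eq:decrease}
 V(u^+)\le V(u)-\tfrac12\|u^+-u\|_u^2 .
\end{equation}
In particular, $u^+\in\calS$.
\end{lemma}

\begin{proof}
Write $r=r(u)$, $Q=Q_{\alpha,u}$, and $s=u^+-u$. Let $z$ attain the minimum
in~\eqref{eq:margin}, and put $t:=Lr/(1+Lr)$. The point $v:=u+t(z-u)$ lies in
$\calP(u)$, because $g_{u,i}(v)\le(1-t)r-t/L=0$ for all $i$. Since $u^+$
minimizes $Q$ on $\calP(u)$, \eqref{eq:bounds} and $t\le Lr$ give
\begin{equation}\label{eq:compare}
 Q(u^+)\le Q(v)\le Lt(\alpha+t)\le L^2(\alpha+Lr)\,r .
\end{equation}
As $4L^3\alpha\le\frac12$ and $4L^4r\le8L^4\delta=\frac12$, it follows that
$4LQ(u^+)\le r$.

Next, \eqref{eq:g} and $g_u(u^+)\le0$ give $r(u^+)\le L\|s\|_u^2$. Together
with~\eqref{eq:f}, this yields
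\begin{align*}
 V(u^+)-V(u)&\le 4L\alpha\nabla f(u)s-r+(L+4L^2\alpha)\|s\|_u^2\\
 &=\big[4LQ(u^+)-r\big]-(L-4L^2\alpha)\|s\|_u^2 .
\end{align*}
The bracket is non-positive, and $L-4L^2\alpha\ge1-\delta\ge\frac12$.
\end{proof}

\subsubsection*{Convergence to first-order optimal points}
If $r(u^k)\le\delta$ for some $k$, the trajectory stays in $\calS$ from then
on. Since $V\ge0$, summing~\eqref{eq:decrease} shows that $u^{k+1}-u^k\to0$.
By Lemma~\ref{lem:T}, every cluster point of the trajectory is a fixed point
of $T_\alpha$ and lies in $\calK$. As $\calU$ is compact, the trajectory
converges to $\calK$. Conversely, convergence to $\calK$ forces $r(u^k)\to0$,
because $r$ is uniformly continuous on $\calU$ and vanishes on $\calK$. This
proves~(i).

\subsubsection*{Strict optimality of asymptotically stable equilibria}
Let $u^\star$ be such an equilibrium. It is feasible by Lemma~\ref{lem:T}.
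Take a feasible $u^0\ne u^\star$ close enough to $u^\star$ that
$u^k\to u^\star$. Then $u^0\in\calS$, and $u^1\ne u^0$ since the trajectory is
not constant. By~\eqref{eq:decrease}, $V(u^\star)\le V(u^1)<V(u^0)$. On
$\tilde\calU$ we have $V=4L\alpha f$, so $f(u^\star)<f(u^0)$. This
proves~(ii).

\subsubsection*{Global convergence}
Consider the set of $(\alpha,u)\in[0,\alpha^\star]\times\calU$ such that
$r(T_\alpha^k(u))\ge\delta$ for all $k\ge0$. It is compact by
Lemma~\ref{lem:T}. Under Assumption~\ref{ass:newton}, it has no point with
$\alpha=0$. Hence there is $\alpha'\in(0,\alpha^\star]$ such that it has no
point with $\alpha<\alpha'$. For $0<\alpha<\alpha'$, part~(i) therefore
applies to every trajectory. Replacing $\alpha^\star$ by $\alpha'$
proves~(iii).\hfill$\square$

\section{Examples}\label{sec:examples}

\emph{A counterexample:} We adapt the familiar two-cycle of Newton's method.
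Let $\calU=[-4,4]$, $\calY=[-1,1]$, and
\begin{equation}\label{eq:plant}
 h(u)=\begin{cases}
 u-2, & u\le-1,\\
 4u-u^3, & |u|\le1,\\
 u+2, & u\ge1,
 \end{cases}
\end{equation}
so that $g=(h-1,\,-h-1)^T$.

\begin{proposition}\label{prop:counter}
For any cost with Lipschitz gradient and any continuous metric, this plant
satisfies the hypotheses of Claim~\ref{claim}. Yet, for every $\alpha>0$ and
every $u^0\in\calU$ with $|u^0|\ge1$, the trajectory of~\eqref{eq:loop}
satisfies $r(u^k)\ge2$ for all $k$. In particular, it does not converge to
$\calK$.
\end{proposition}

\begin{proof}
Let $t$ be the projection of $u$ onto $[-1,1]$. Then $h'(u)=4-3t^2$ is
Lipschitz in $u$, and $0\in\tilde\calU$, so Assumption~\ref{ass:basic} holds.
The linearized output is
\[
 h(u)+h'(u)(v-u)=(4-3t^2)v+2t^3 .
\]
Since $4-3t^2\ge1$ and $|2t^3|\le2$, this output lies in $\calY$ exactly for
$v$ in a non-degenerate subinterval of $[-3,3]$. That interval is $\calP(u)$.
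On it, no input bound is active, and at most one output bound is active, with
non-zero gradient. Thus LICQ holds.

For $u\ge1$ we get $\calP(u)=[-3,-1]$, and for $u\le-1$ we get
$\calP(u)=[1,3]$. As $u^+\in\calP(u)$, the trajectory alternates between these
two intervals. Hence $|u^k|\ge1$ and $|h(u^k)|\ge3$ for all $k$.
\end{proof}

The failure occurs even for $\Phi(u,y)=u^2$. In that case~\eqref{eq:problem}
minimizes a strongly convex function over an interval, because $h$ is
increasing.

The example also locates the gap in~\cite{haberle}. Lemma~5 of that paper
requires
\begin{equation}\label{eq:old}
 \alpha\Big(L_f+\xi\sum\nolimits_i\ell_i\Big)<2\lambda .
\end{equation}
Here $L_f$ and $\ell_i$ are Lipschitz constants of $\nabla f$ and
$\nabla g_i$, and $\lambda$ is the least eigenvalue of $G$ on $\calU$. The
number $\xi$ bounds the multipliers of the output constraints
in~\cite[(11)]{haberle}, which are those of~\eqref{eq:loop} divided by
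$\alpha$. For~\eqref{eq:plant} with $\Phi\equiv0$, $G\equiv1$, and $u=1$,
problem~\eqref{eq:loop} has the solution $-1$ with multiplier $2$. Thus
$\xi\ge2/\alpha$. Since $\ell_1,\ell_2\ge6$, the left-hand side
of~\eqref{eq:old} is at least $24$ for every $\alpha$, whereas the right-hand
side is $2$.

\emph{Convex and concave constraints:} Under Assumptions~\ref{ass:basic}
and~\ref{ass:slater}, there are two simple cases in which
Assumption~\ref{ass:newton} holds. If all $g_i$ are concave on $\calU$, as for
an affine plant, then $\calP(u)\subset\tilde\calU$, and one step reaches
feasibility. If all $g_i$ are convex on $\calU$ and $G$ is constant, then any
$z\in\tilde\calU$ lies in every $\calP(u)$. The projection $u^+=T_0(u)$ then
satisfies the usual Fej\'er inequality
\[
 \|u^+-z\|_G^2\le\|u-z\|_G^2-\|u^+-u\|_G^2 .
\]
So the steps tend to zero, and $r(u^k)\to0$ by~\eqref{eq:g}.

\emph{The example of~\cite{haberle}:} Here $\calU=[-1,1]^2$, $\calY=[0,1]$,
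$G$ is the identity, the cost is a polynomial, and
\[
 h(u)=u_1+\psi(u_2)+\tfrac12,\qquad \psi(x):=x^3-x .
\]
The hypotheses of Claim~\ref{claim} fail. For $u_2=\frac12$, the linearized
output is $v_1-\frac14v_2+\frac14$, so three constraints are active at
$v=(1,1)$. Our assumptions do hold. Since $|\psi|<\frac12$ on $[-1,1]$, the
point $v=(-\psi(u_2),u_2)$ lies in $\calU$. Its true and linearized outputs
both equal $\frac12$, which verifies feasibility and
Assumption~\ref{ass:slater}.

To verify Assumption~\ref{ass:newton}, note that $r<1$ on $\calU$ and that
$T_0$ fixes feasible points. For an infeasible $u$, change $u_1$ to
$\pm\frac12-\psi(u_2)$ so that the output becomes the nearest endpoint of
$\calY$. This gives a point $z\in\calP(u)$ with $z_2=u_2$ and $\|z-u\|=r(u)$.
The projection $u^+=T_0(u)$ satisfies $(u-u^+)^T(z-u^+)\le0$, so it lies in
the disc with diameter $[u,z]$. Hence $|u_2^+-u_2|\le r(u)/2$. The
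linearization error at $u^+$ is $(u_2^+-u_2)^2(2u_2+u_2^+)$, and therefore
\[
 r(u^+)\le\tfrac34r(u)^2\le\tfrac34r(u).
\]
Theorem~\ref{thm:main} thus proves global convergence to $\calK$ in this
example for all sufficiently small step-sizes.

\section{Conclusions}\label{sec:conclusion}

A small step-size does not by itself make the controller of~\cite{haberle}
globally convergent, because it does not shorten the part of the step that
restores feasibility. Under Assumptions~\ref{ass:basic} and~\ref{ass:slater}
and for small step-sizes, this is the only obstruction. Once the violation is
at most $\delta$, the single inequality~\eqref{eq:decrease} gives convergence
to the set of first-order optimal points. The same inequality gives strict
optimality of asymptotically stable equilibria.

Our constants are conservative. Sharper values of $\delta$ and $\alpha^\star$,
and tests for Assumption~\ref{ass:newton} that suit specific plants such as
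power grids, remain to be found.

\appendix

We record two settings in which both conclusions of Claim~\ref{claim} hold
without Assumption~\ref{ass:newton}. The first is the conditional statement
that the argument of~\cite{haberle} does establish. The second changes the
controller by damping the whole step, a known remedy~\cite{facchinei}.

\begin{proposition}\label{prop:other}
Let Assumptions~\ref{ass:basic} and~\ref{ass:slater} hold, and fix $\alpha>0$.
Conclusions (i) and (ii) of Claim~\ref{claim} hold
\begin{enumerate}
\item[(a)] for~\eqref{eq:loop}, provided that some $\xi\ge0$
satisfies~\eqref{eq:old} and, at every $u\in\calU$, the multipliers of the
output constraints in~\eqref{eq:loop} can be chosen no larger than
$\alpha\xi$;
\item[(b)] for $u^+=u+\beta(T_\alpha(u)-u)$, provided that $\beta\in(0,1]$ is
sufficiently small.
\end{enumerate}
\end{proposition}

\begin{proof}
Both updates are continuous maps of $\calU$ into itself, with the same fixed
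points as $T_\alpha$. It suffices to find a continuous function $W$ on $\calU$
that is a positive multiple of $f$ on $\tilde\calU$ and decreases at each step
by a positive constant times $\|u^+-u\|^2$. The arguments for (i) and (ii) in
Section~\ref{sec:proof} then apply with $W$ and $\calU$ in place of $V$ and
$\calS$. Write $s=T_\alpha(u)-u$.

(a) This is the computation of~\cite[Lemma~5]{haberle}. Put
$\rho:=\sum_i\max\{0,g_i\}$ and $W:=f+\xi\rho$. Multiplying the stationarity
condition of~\eqref{eq:loop} by $s$ and using complementarity gives
\[
 \alpha\nabla f(u)s+\|s\|_u^2=\nu^T(Au-b)+\mu^Tg(u)\le\alpha\xi\rho(u).
\]
By Lemma~\ref{lem:descent},
\[
 W(u^+)-W(u)\le-\Big(\frac{\lambda}{\alpha}
 -\frac{L_f+\xi\sum_i\ell_i}{2}\Big)\|s\|^2,
\]
and the factor in parentheses is positive by~\eqref{eq:old}.

(b) Put $c:=L^2(\alpha+L\max_\calU r)$ and $W:=\alpha f+cr$. The derivation
of~\eqref{eq:compare} is valid for all $\alpha>0$ and $u\in\calU$, so
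$Q_{\alpha,u}(u+s)\le cr(u)$. Since $g_u$ is affine, \eqref{eq:g} gives
$r(u^+)\le(1-\beta)r(u)+L\beta^2\|s\|_u^2$. With~\eqref{eq:f}, we obtain
\begin{multline*}
 W(u^+)-W(u)\le\beta\big[Q_{\alpha,u}(u+s)-cr(u)\big]\\
 -\beta\big(\tfrac12-L(\alpha+c)\beta\big)\|s\|_u^2 .
\end{multline*}
This is the required decrease whenever $2L(\alpha+c)\beta<1$.
\end{proof}

\end{document}
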